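# THE OPERATORS OF THE METHOD OF SUCCESSIVE PROJECTIONS

Claude

*Autonomous unpublished manuscript*

The finite products of orthogonal projections on a separable real or complex Hilbert space are characterized. An operator $T\ne I$ is such a product if and only if two conditions hold. First, $T$ is a contraction and $I-T=DXD$ with $X$ bounded, where $D=(I-T^*T)^{1/2}$. Second, either $T$ and $T^*$ both have infinite-dimensional kernels, or $T$ is singular and $I-T$ has finite rank. In the former case the least number of factors is $\|X\|$ up to an absolute factor. In the latter case the least number of hyperplane projections is determined up to a factor logarithmic in the rank. As an application, the fixed point equations of the projection method for linear programming are identified, up to one additional variable, with the angle-bounded linear complementarity problems.

## §1. INTRODUCTION

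Kosmol [1] treats linear programs through the equation
$$x=P_K\circ P(x)+\alpha c. \tag{1}$$
Here $P$ is a product of projections onto hyperplanes, $P_K$ is the projection onto the positive cone, and $c$ is the cost vector. His estimates for $P$ rest on the fact that a projection shortens every vector that it moves. We ask for the converse: which operators are products of projections, how many factors do they need, and which problems can be written in the form (1)?

Let $H$ be a separable real or complex Hilbert space. Except in (1), projections are linear and orthogonal. For a contraction $T$ put
$$M=I-T,\quad D=(I-T^*T)^{1/2},\quad r=\operatorname{rank}M,\quad d=\min(\dim\ker T,\ \dim\ker T^*).$$
Let $\kappa(T)$ be the least $\kappa\ge0$ such that
$$|\langle x-Tx,y\rangle|\le\kappa\,\|Dx\|\,\|Dy\|\qquad(x,y\in H). \tag{2}$$
We put $\kappa(T)=\infty$ if there is no such number or if $\|T\|>1$.

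The main result, Theorem 2.10, says that **$T\neq I$ is a finite product of projections exactly when $\kappa(T)<\infty$ and either $d=\infty$, or $d\ge1$ and $r<\infty$.** For $d=\infty$ the least number of factors is of order $\kappa(T)$. Theorem 2.9 counts hyperplane factors. Theorem 2.3 gives an exact criterion for each number of factors, provided $\dim(\ker T\cap\ker T^*)\ge\operatorname{rank}T$.

Products of two projections were characterized by Crimmins (see [2]). Kuo and Wu [3] characterized the finite products among matrices. The closest earlier result is that of Oikhberg [4], who settled the case $\|T\|<1$ on a separable space and estimated the number of factors. In that case (2) holds automatically for some $\kappa$. To our knowledge the general case has remained open. It includes every product whose powers converge more slowly than geometrically.

Two necessary conditions are classical. One is Halperin's inequality $\|Mx\|^2\le c_1\|Dx\|^2$ [5]. The other is the sector condition $|\operatorname{Im}\langle Mx,x\rangle|\le c_2\operatorname{Re}\langle Mx,x\rangle$ of B. and F. Delyon [6], which underlies the convergence rates in [7]. On a complex space the two together are equivalent to (2), by (3) below and polarization. Thus we prove that, apart from the kernels, there is no further obstruction. A closely related class of contractions was studied by Arlinskii [8]. The possible scalar values $\langle Tx,x\rangle$ for a given number of factors are known from [9] and [10].

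We use the Fejér–Riesz theorem [11], the Potapov factorization in the polynomial form known from filter banks [12], and the Livšic–Brodskii factorization [13]. We also use the familiar device of turning a subspace by many small projections. The main new step is the interpolation result in Lemma 2.4.

## §2. THE FACTORIZATION METHOD

The letter $C$ denotes absolute constants, which we do not optimize. The corank of a projection is the dimension of its kernel. Singular values are written $s_1\ge s_2\ge\dots$, and $\|\cdot\|_1$ is their sum. We write $\operatorname{Re}X=(X+X^*)/2$.

Every contraction satisfies
$$2\operatorname{Re}\langle Mx,x\rangle=\|Dx\|^2+\|Mx\|^2. \tag{3}$$
Let $\kappa(T)<\infty$. Applying (3) to $T$ and to $T^*$ gives
$$\|Mx\|^2\le2\kappa(T)\|Dx\|^2,\qquad\|M^*x\|^2\le2\kappa(T)\|Dx\|^2. \tag{4}$$
Hence $\ker D=\ker M=\ker M^*$. The space $\mathcal D=\overline{\operatorname{ran}}\,D$ has dimension $r$ and reduces $T$, and $T=I$ on $\mathcal D^\perp$. By (2) and (3) there is a unique bounded operator $X=X(T)$ on $\mathcal D$ with $M=DXD$, and
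$$\|X\|=\kappa(T),\qquad X+X^*=I+X^*D^2X. \tag{5}$$
In particular $\kappa(T)\ge\frac12$ if $T\ne I$. A factorization of $T|_{\mathcal D}$ extends to $H$ by the identity, with unchanged coranks.

We begin with the necessary conditions. The last inequality in (b) is a form of the weak type estimate for triangular operators (see [14]).

**Lemma 2.1.** Let $T=P_m\cdots P_1$ be a product of projections.

(a) $\kappa(T)\le m$.

(b) If all coranks are at most $p<\infty$, then $r\le mp$ and $\operatorname{tr}\operatorname{Re}X\le mp$. If $p=1$, then also $k\,s_k(X)\le7m$ for all $k$.

(c) If $d<\infty$, then all coranks are at most $d$.

**Proof:** (a) Put $Q_j=I-P_j$, $T_j=P_j\cdots P_1$, $T_0=I$, and $G_j=Q_jT_{j-1}=T_{j-1}-T_j$. By Pythagoras, $\|Dx\|^2=\sum_j\|G_jx\|^2$. So the map $G=(G_j)$ into $\bigoplus_j\operatorname{ran}Q_j$ equals $JD$, where $J$ is an isometry on $\mathcal D$.

On this direct sum define $(\Lambda\xi)_j=\sum_{l\le j}Q_j\xi_l$. Then $Q_jy=(\Lambda Gy)_j$, and therefore
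$$\langle Mx,y\rangle=\sum_j\langle G_jx,Q_jy\rangle=\langle Gx,\Lambda Gy\rangle .$$
Thus $X=J^*\Lambda^*J$ and $\|X\|\le\|\Lambda\|\le m$.

(b) The rank bound follows from $M=\sum G_j$. The operator $R=\operatorname{Re}\Lambda$ is positive, because $2\langle R\xi,\xi\rangle=\sum\|\xi_j\|^2+\|\sum\xi_j\|^2$. Its trace is the sum of the coranks, which gives the trace bound.

For $p=1$ discard identity factors, so that $\Lambda$ is a unit triangular $m\times m$ matrix. Write $\Lambda=R+S$ with $S^*=-S$. For $t>0$ the eigenvalues of $I+tR^{1/2}(I+tS)^{-1}R^{1/2}$ have real part at least one. Hence
$$(1+t^2s_k(S)^2)^{k/2}\le|\det(I+tS)|\le|\det(I+t\Lambda)|\le e^{tm}.$$
If $s_k(S)>0$, the choice $t=2/s_k(S)$ gives $s_k(S)\le5m/(2k)$. Since $s_k(R)\le m/k$, we obtain $s_{2k}(\Lambda)\le s_{2k-1}(\Lambda)\le7m/(2k)$. Finally $s_k(X)\le s_k(\Lambda)$.

(c) Passing to adjoints if necessary, assume $\dim\ker T=d$. Suppose that $P_1,\dots,P_{j-1}$ have finite corank. Then $I-T_{j-1}$ has finite rank, so $\dim\ker T_{j-1}=\operatorname{codim}\operatorname{ran}T_{j-1}$. It follows that
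$$d\ge\dim\ker T_j=\dim\ker T_{j-1}+\dim(\operatorname{ran}T_{j-1}\cap\ker P_j)\ge\dim\ker P_j .$$
Induction completes the proof. ∎

For the converse we use polynomials with operator coefficients. If $H$ is real, the coefficients are real operators and the values act on the complexification. Complexification does not change $\|X\|$. A polynomial is called *contractive* or *isometric* if its values on $|z|=1$ are.

We need the operator Fejér–Riesz theorem [11]. A trigonometric operator polynomial of degree at most $m$ that is nonnegative on $|z|=1$ equals $\Psi^*\Psi$ there, with an outer polynomial $\Psi$ of degree at most $m$ acting on the same space. The normalization $\Psi(0)\ge0$ makes $\Psi$ unique. Consequently real data give a real $\Psi$.

**Method 2.2.** Let $H_0\subset H$ be a closed subspace. Let $V(z)=\sum_{j=0}^mV_jz^j:H_0\to H$ be an isometric polynomial such that $V(1)$ is the inclusion.

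If $m\ge1$, the coefficient of $z^m$ in $V^*V=I$ gives $V_0^*V_m=0$. Let $Q_m$ project onto $\overline{\operatorname{ran}}\,V_m$, and put $P_m=I-Q_m$. Then $Q_mV_0=0$ and $P_mV_m=0$. So $(P_m+z^{-1}Q_m)V(z)$ is an isometric polynomial of degree at most $m-1$ with the same value at $1$. Repeating this step yields
$$V(z)=(P_m+zQ_m)\cdots(P_1+zQ_1)|_{H_0},\qquad V(0)=P_m\cdots P_1|_{H_0}.$$
All coranks are at most $\dim H_0$.

This gives an exact criterion. For $m=2$ it is Crimmins' condition $T=\Pi_1\Pi_0$.

**Theorem 2.3.** Let $T$ be a bounded operator, and let $\Pi_0,\Pi_1$ project onto $H_0=(\ker T)^\perp$ and $H_1=(\ker T^*)^\perp$. Assume $\dim(\ker T\cap\ker T^*)\ge\dim H_0$, and let $m\ge2$. Then $T$ is a product of $m$ projections if and only if there is a contractive polynomial $\Theta$ of degree at most $m-2$ with
$$\Theta(0)=T,\qquad\Theta(1)=\Pi_1\Pi_0 .$$

**Proof:** If $T=P_m\cdots P_1$, then $P_1\Pi_0=\Pi_0$ and $\Pi_1P_m=\Pi_1$. Since $T=\Pi_1T\Pi_0$, we may take
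$$\Theta(z)=\Pi_1(P_{m-1}+zQ_{m-1})\cdots(P_2+zQ_2)\Pi_0 .$$

Conversely, compress $\Theta$ to a map $H_0\to H_1$, and write $I-\Theta^*\Theta=\Psi^*\Psi$ on $H_0$. The assignment $\Psi(1)x\mapsto(I-\Pi_1)x$, $x\in H_0$, is isometric. Its range lies in $\ker T^*$ and is orthogonal to $\ker T\cap\ker T^*$. By the dimension hypothesis it extends to an isometry $J:H_0\to\ker T^*$.

Now $V=\Theta+J\Psi$ is isometric and $V(1)$ is the inclusion. Method 2.2 writes $T=\Pi_1V(0)\Pi_0$ as a product of $m$ projections. ∎

The central task is to construct a contractive polynomial from (2). We interpolate between $T$ and $I$ by a scalar polynomial that is small outside an arc of length about $1/\kappa$. The resulting excess in norm is removed by a damping factor. Because the arc is short, this factor changes the value at $0$ so little that the change can be compensated.

**Lemma 2.4.** Let $\kappa(T)\le\kappa$ with $1\le\kappa<\infty$. There is a contractive polynomial $\Theta$ of degree at most $C\kappa$ with $\Theta(0)=T$ and $\Theta(1)=I$.

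**Proof:** *Step 1: a bounded majorant.* Define $E=\min(1,\kappa D^2)$ by the functional calculus, and put $|x|_E^2=\langle Ex,x\rangle$. Split $x=x'+x''$ along the spectral subspaces of $\kappa D^2$ for $[0,1]$ and $(1,\infty)$. With $s=\sqrt\kappa\|Dx'\|$ and $t=\|x''\|$ we have $|x|_E^2=s^2+t^2$. From (2), (4) and $\|M\|\le2$ we get
$$\|Mx\|,\ \|M^*x\|\le\sqrt2\,s+2t\le3|x|_E,\qquad|\langle Mx,x\rangle|\le(s+\sqrt2\,t)^2\le3|x|_E^2. \tag{6}$$

*Step 2: scalar polynomials.* Let $N=20160$ and $n=\lceil N\kappa\rceil$. Put
$$u(z)=\frac{z+\dots+z^n}{n},\qquad g=u^2(3-2u),\qquad\rho=\tfrac18|u(1-u)|^2 .$$
Then $g(0)=0$ and $g(1)=1$. On the unit circle $|u|\le1$ and $|u|^2$ has mean $1/n$. So $0\le\rho\le\frac12$ there, and $\rho$ has mean at most $1/(2n)$.

On the circle we also have $|g|\le5|u|^2$ and $|1-g|=|1-u|^2|1+2u|\le3|1-u|^2$. One of $|u|$ and $|1-u|$ is at least $\frac12$, so
$$\min(|g|,|1-g|)\le\min(5,160\rho). \tag{7}$$

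Let $q$ be the real outer polynomial of degree at most $2n$ with $|q|^2=1-\rho$ on the circle and $q(0)>0$. It has no zero in the closed disc, and $\rho(1)=0$, so $q(1)=1$. The number $\log q(0)$ is the mean of $\frac12\log(1-\rho)$, and this function lies between $-\rho$ and $0$. Hence
$$0\le1-q(0)\le\frac1{2n}.$$

*Step 3: the damping factor.* Put $\Phi(z)=(I-E+q(z)E)^N$. For $0\le\lambda\le1$, convexity gives $|1-\lambda+\lambda q|^2\le1-\lambda\rho$ on the circle. Thus
$$\Phi(1)=I,\qquad\Phi^*\Phi\le(I-\rho E)^N\quad(|z|=1). \tag{8}$$
By Bernoulli's inequality,
$$I\ge\Phi(0)\ge I-\frac E{2\kappa}\ge I-\frac{D^2}2\ge(T^*T)^{1/2}.$$
These operators commute, and $\Phi(0)\ge\frac12I$. Hence $\tilde T=T\Phi(0)^{-1}$ is a contraction, and $B=\Phi(0)^{-1}-I$ is a function of $E$ with $0\le B\le E$.

Put $\tilde M=I-\tilde T=M-TB$. We have $\|Bx\|\le|x|_E$ and $\langle TBx,x\rangle=\langle Bx,x\rangle-\langle Bx,M^*x\rangle$. So (6) gives
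$$\|\tilde Mx\|\le4|x|_E,\qquad|\langle\tilde Mx,x\rangle|\le7|x|_E^2,\qquad|\langle\tilde Mx,\tilde Tx\rangle|\le23|x|_E^2 .$$

*Step 4: the polynomial.* Define
$$\Theta(z)=\big(\tilde T+g(z)\tilde M\big)\,\Phi(z).$$
Then $\Theta(0)=T$, $\Theta(1)=I$, and the degree is at most $(2N+3)n\le C\kappa$.

Fix $z$ with $|z|=1$. The first factor equals $W+w\tilde M$ both for $(W,w)=(\tilde T,g)$ and for $(W,w)=(I,g-1)$. Choose the pair with the smaller $|w|$. By (7),
$$\|(W+w\tilde M)y\|^2\le\|y\|^2+(46|w|+16|w|^2)|y|_E^2\le\|y\|^2+126\cdot160\,\rho\,|y|_E^2 .$$
Here $126\cdot160=N$. Since $\Phi$ commutes with $E$, (8) now yields
$$\Theta^*\Theta\le(I+N\rho E)(I-\rho E)^N\le I.\qquad∎$$

**Corollary 2.5.** Let $\kappa(T)\le\kappa$ with $1\le\kappa<\infty$, and let $F$ be a separable Hilbert space with $\dim F\ge r$. Then $T\oplus0$ on $H\oplus F$ is a product of at most $C\kappa$ projections of corank at most $\dim F$.

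**Proof:** We may assume $H=\mathcal D$. Take $\Theta$ from Lemma 2.4 and write $I-\Theta^*\Theta=\Psi^*\Psi$, with the values of $\Psi$ embedded in $F$. Then $\Psi(1)=0$, so Method 2.2 applies to $V=(\Theta,\Psi)$. If $\Pi$ projects onto $H$, then $T\oplus0=\Pi V(0)\Pi$. ∎

In general $\ker T\cap\ker T^*$ may be zero, so $T$ need not have a zero summand. The next lemma produces one inside $H$.

**Lemma 2.6.** Let $\kappa(T)<\infty$ and $1\le p\le d$, where $p=\infty$ is allowed. There is a decomposition $H=H_1\oplus F$ with $\dim F=p$ such that
$$T=(T'\oplus0)\,Z .$$
Here $Z$ is a product of at most $C\kappa(T)$ projections of corank $p$, and
$$\kappa(T')\le C\kappa(T),\qquad\operatorname{rank}(I-T')\le r+4p .$$
If $p=1$ and $r<\infty$, then also $\|X(T')\|_1\le C\|X(T)\|_1$.

**Proof:** Put $\kappa=2\kappa(T)\ge1$. Choose $p$ pairs of unit vectors $e_i\in\ker T$, $f_i\in\ker T^*$ such that the spaces $L_i=\operatorname{span}(e_i,f_i)$ are mutually orthogonal and $\langle e_i,f_i\rangle=\cos\theta_i$ with $0\le\theta_i\le\pi/2$. For finite $p$, take principal vectors of two $p$-dimensional subspaces of the kernels. For $p=\infty$, choose $e_1,f_1,e_2,\dots$ successively, each orthogonal to its predecessors.

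Write $f_i=\cos\theta_i\,e_i+\sin\theta_i\,u_i$, where $u_i\perp e_i$ is a unit vector, or $u_i=0$ if $\theta_i=0$. Let $n=\lceil10\kappa\rceil$. For $0\le j\le n$ let $P_j$ be the projection whose kernel is the closed span of the vectors
$$\cos(j\theta_i/n)\,e_i+\sin(j\theta_i/n)\,u_i .$$
Put $Z=P_n\cdots P_0$, $H_0=\operatorname{ran}P_0$, $H_1=\operatorname{ran}P_n$ and $F=\ker P_n$.

The operator $Z$ is the identity on the complement of $\bigoplus L_i$. It turns $u_i$ through the angle $\theta_i$ and multiplies it by $\cos^n(\theta_i/n)\ge\frac12$. So $Z$ maps $H_0$ isomorphically onto $H_1$.

For $x\in H_0$ we have $\sin\theta_i\langle x,u_i\rangle=\langle x,f_i\rangle=\langle Mx,f_i\rangle$. By (4),
$$\|x\|^2-\|Zx\|^2\le\sum_i\frac{\theta_i^2}n|\langle x,u_i\rangle|^2\le\frac{\pi^2}{4n}\|Mx\|^2\le\frac12\|Dx\|^2. \tag{9}$$
Since $\operatorname{ran}T\subset H_1$, we can define $T'$ on $H_1$ by $T'Zx=Tx$ for $x\in H_0$. Both $T$ and $Z$ vanish on $H_0^\perp$, so $T=(T'\oplus0)Z$.

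By (9), $T'$ is a contraction, and its defect operator $D'$ satisfies $\|D'Zx\|^2\ge\frac12\|Dx\|^2$ on $H_0$. Thus $J:D'Zx\mapsto Dx$ is well defined and $\|J\|\le\sqrt2$. With $S=I-Z$ and $x,y\in H_0$,
$$\langle(I-T')Zx,Zy\rangle=\langle Mx,y\rangle-\langle Sx,y\rangle-\langle(M-S)x,Sy\rangle .$$
Lemma 2.1 gives $\kappa(Z)\le n+1$. By (2) for $Z$, (4) for $Z$ and $T$, and (9), the last two terms are bounded by $C\kappa\|Dx\|\|Dy\|$. Together they define a form of rank at most $4p$, because $\operatorname{rank}S\le2p$. Hence
$$X(T')=J^*(X(T)+Y)J,\qquad\|Y\|\le C\kappa,\quad\operatorname{rank}Y\le4p .$$
The assertions about $T'$ follow. ∎

When the kernel is small, the operator must be split into factors of small rank. The following is the Livšic–Brodskii factorization [13] in the form we need.

**Lemma 2.7.** Let $\kappa(T)<\infty$ and $r<\infty$. Suppose that $\Lambda=X(T)^*$ is block lower triangular for an orthogonal decomposition $\mathcal D=\mathcal D_1\oplus\dots\oplus\mathcal D_k$, with diagonal blocks $\Lambda_j$. Then $T=T_k\cdots T_1$, where
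$$\operatorname{rank}(I-T_j)=\dim\mathcal D_j,\qquad\kappa(T_j)\le\|\Lambda_j\|,\qquad\det T_j=\frac{\det(I-\Lambda_j^*)}{\det\Lambda_j}.$$

**Proof:** Assume $H=\mathcal D$ and put $A=\Lambda D$. Then $M=A^*D$, and (5) reads $\Lambda+\Lambda^*=I+AA^*$. In particular $\Lambda$, $A$ and all $\Lambda_j$ are invertible. Let $A_j$ and $D_j$ be the block rows of $A$ and $D$. Comparing blocks gives
$$\Lambda_{jl}=A_jA_l^*\quad(l<j),\qquad\Lambda_j+\Lambda_j^*=I+A_jA_j^* .$$
Put $G_j=\Lambda_j^{-1}A_j$ and $T_j=I-A_j^*G_j$. The $j$-th row of $A=\Lambda D$ says that $D_j=G_j(I-\sum_{l<j}A_l^*D_l)$. By induction, $T_j\cdots T_1=I-\sum_{l\le j}A_l^*D_l$, which equals $T$ for $j=k$. Moreover
$$I-T_j=G_j^*\Lambda_j^*G_j,\qquad I-T_j^*T_j=G_j^*(\Lambda_j+\Lambda_j^*-A_jA_j^*)G_j=G_j^*G_j .$$
This gives the rank and the bound on $\kappa(T_j)$. Finally $\det T_j=\det(I-\Lambda_j^{-1}A_jA_j^*)$ and $\Lambda_j-A_jA_j^*=I-\Lambda_j^*$. ∎

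Over the reals, blocks of dimension two cannot be avoided. We must realize them with only one additional dimension.

**Lemma 2.8.** Let $T$ act on $\mathbb R^2$, with $\det T>0$ and $\kappa(T)\le\kappa$, $1\le\kappa<\infty$. Then $T\oplus0$ on $\mathbb R^3$ is a product of at most $C\kappa$ projections onto planes.

**Proof:** In a suitable orthonormal basis, $T=U\operatorname{diag}(t_1,t_2)$, where $0<t_1\le t_2\le1$ and $U$ is the rotation by $\varphi\in[0,\pi]$. Put
$$\delta_i=(1-t_i^2)^{1/2},\qquad\gamma_i=3\sqrt\kappa\,\delta_i,\qquad\sigma=\sin(\varphi/2).$$
By (4), $2\sigma=\|e_2-Ue_2\|\le\|Me_2\|+1-t_2\le\gamma_2$. By (2), $t_2\sin\varphi\le\gamma_1\gamma_2/9$.

If $\gamma_1<1$, then $t_2\ge\frac12$ and $\sigma\le\frac12$. In that case $\sigma\le\sin\varphi\le\gamma_1\gamma_2$. So in all cases $\sigma\le\min(1,\gamma_1)\min(1,\gamma_2)$, and we can write
$$\sigma=\sin a\,\sin b,\qquad a,b\in[0,\pi/2],\quad a\le5\sqrt\kappa\,\delta_1,\quad b\le5\sqrt\kappa\,\delta_2 .$$

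For $i=1,2$ let $R_i(\theta)$ rotate $e_i$ towards $e_3$ by the angle $\theta$. Represent rotations by unit quaternions, with $\mathbf i,\mathbf j,\mathbf k$ corresponding to $e_1,e_2,e_3$. Then $R_1(a)R_2(2b)R_1(-a)$ is represented by
$$\cos b+\mathbf i\sin b\cos a+\mathbf k\sin b\sin a=\cos(\varphi/2)\,e^{\mathbf i\psi}+\mathbf k\sin(\varphi/2)$$
for some $\psi\in[0,b]$. Multiplication on both sides by $e^{-\mathbf i\psi/2}$ removes the factor $e^{\mathbf i\psi}$ and leaves the last term unchanged. Thus
$$U\oplus1=R_2(-\psi)R_1(a)R_2(2b)R_1(-a)R_2(-\psi).$$

Divide each of these five rotations into $n=\lceil150\kappa\rceil$ equal parts, so that $U\oplus1=W_1\cdots W_{5n}$. Let $\Pi$ project onto $e_3^\perp$. Put $V_j=W_1\cdots W_j$ and $P_j=V_j\Pi V_j^*$. Then
$$P_{5n}\cdots P_1\Pi=(U\oplus1)(\Pi W_{5n}^*\Pi)\cdots(\Pi W_1^*\Pi)=U\operatorname{diag}(t_1',t_2')\oplus0 .$$
Indeed, $\Pi R_i(\theta)^*\Pi$ multiplies $e_i$ by $\cos\theta$ and fixes the other basis vector of $\mathbb R^2$. The numbers $t_i'$ are positive, and
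$$1-t_1'^2\le2a^2/n\le\delta_1^2,\qquad1-t_2'^2\le6b^2/n\le\delta_2^2 .$$
So $t_i'\ge t_i$. The remaining factors $t_i/t_i'$ are supplied on the right by products $\Pi\,(R_i(\theta)\Pi R_i(\theta)^*)\,\Pi$, which multiply $e_i$ by $\cos^2\theta$. ∎

We can now estimate the number of hyperplanes.

**Theorem 2.9.** Let $\kappa(T)<\infty$, $r<\infty$ and $\ker T\ne\{0\}$. Then $T$ is a product of projections onto hyperplanes. The least number $h(T)$ of such factors satisfies
$$\max\Big(\operatorname{tr}\operatorname{Re}X,\ \tfrac17\max_kk\,s_k(X)\Big)\le h(T)\le C\|X\|_1 .$$
In particular $h(T)\ge\|X\|_1/\big(7(1+\log r)\big)$.

**Proof:** The lower bounds follow from Lemma 2.1(b). For the upper bound apply Lemma 2.6 with $p=1$. It remains to factor $T'\oplus0$, and we may assume $T'\ne I$.

Bring $X(T')^*$ into lower Schur form. Its diagonal blocks $\Lambda_j$ have size one or, in the real case, size two with nonreal eigenvalues. Lemma 2.7 gives $T'=T_k\cdots T_1$, with $\det T_j>0$ for the blocks of size two.

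Since $\|\Lambda_j\|\ge\frac12$, Corollary 2.5 and Lemma 2.8 write each $T_j\oplus0$ as a product of at most $C\|\Lambda_j\|$ hyperplane projections. Passing to the block diagonal does not increase the trace norm, so
$$\sum_j\|\Lambda_j\|\le\|X(T')\|_1\le C\|X\|_1.\qquad∎$$

The characterization follows.

**Theorem 2.10.** A bounded operator $T\ne I$ on a separable real or complex Hilbert space is a finite product of orthogonal projections if and only if

1. $\kappa(T)<\infty$, and
2. either $d=\infty$, or $d\ge1$ and $r<\infty$.

In that case put $\nu=1$ if $d=\infty$, and $\nu=\lceil r/d\rceil$ otherwise. The least number $\ell(T)$ of factors satisfies
$$\max(\kappa(T),\nu)\le\ell(T)\le C\,\nu\,\kappa(T).$$

**Proof:** Necessity and the lower bound follow from Lemma 2.1. For the converse we distinguish three cases.

If $d=\infty$, apply Lemma 2.6 with $p=\infty$, and then apply Corollary 2.5 to $T'$.

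If $d=1$, use Theorem 2.9 and $\|X\|_1\le r\,\kappa(T)$.

If $2\le d<\infty$, apply Lemma 2.6 with $p=d$. Merge consecutive Schur blocks of $X(T')^*$ into blocks of size at most $d$, all but the last of size at least $d-1$. There are at most $2(r+4d)/d+1\le11\nu$ of them. Lemma 2.7 gives factors $T_j$ with $\operatorname{rank}(I-T_j)\le d$ and $\kappa(T_j)\le C\kappa(T)$. By Corollary 2.5, each $T_j\oplus0$ on $H_1\oplus F$ is a product of at most $C\kappa(T)$ projections. ∎

**Example 2.11.**

(a) Let $T=\operatorname{diag}(\lambda_k)\oplus0$ on $\ell^2\oplus\ell^2$, with $|\lambda_k|<1$. Then $T$ is a finite product of projections exactly when $\sup_k|1-\lambda_k|/(1-|\lambda_k|^2)<\infty$. For $\lambda_k=e^{i/k}\cos(1/k)$ this fails, although Halperin's inequality holds.

(b) Let $T=(-tI_{r-d})\oplus0_d$ with $0\le t<1$ and $1\le d<r<\infty$. Then $\kappa(T)=1/(1-t)$ and $\operatorname{tr}X\ge(r-d)\kappa(T)$. Lemma 2.1 gives $\ell(T)\ge\nu\kappa(T)/3$. So the upper bound of Theorem 2.10 has the best possible order in terms of $\kappa(T)$, $r$ and $d$.

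(c) Take $m$ hyperplanes in $\mathbb R^m$ with linearly independent, nearly equal unit normals. Their product has $r=h(T)=m$. Its operator $X$ is unitarily equivalent to the matrix $\Lambda^*$ of Lemma 2.1, which is close to the triangular matrix of ones. The latter has singular values $\big(2\sin\frac{(2k-1)\pi}{4m+2}\big)^{-1}$. Thus $\|X\|_1$ is of order $m\log m$, and the logarithm in the last assertion of Theorem 2.9 is necessary.

We return to equation (1). A real matrix $B$ is called *angle-bounded with constant $\sigma$* if $\langle Bx,x\rangle\ge0$ and
$$|\langle Bx,y\rangle|\le\sigma\langle Bx,x\rangle^{1/2}\langle By,y\rangle^{1/2}$$
for all $x,y$. The problem $\mathrm{LCP}(B,q)$ asks for $u\ge0$ with $Bu+q\ge0$ and $\langle u,Bu+q\rangle=0$.

**Theorem 2.12.** Fix $\alpha>0$.

(a) The substitution $u=x-\alpha c$ turns an equation (1) with $m$ hyperplanes into a problem $\mathrm{LCP}(B,q)$ in which $B$ is angle-bounded with constant $2m$.

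(b) Let $B\in\mathbb R^{n\times n}$ be angle-bounded with constant $\sigma$, and let $q\in\mathbb R^n$. There is an equation (1) in $\mathbb R^{n+1}$, with at most $Cn(1+\sigma)$ hyperplanes, whose solutions are exactly the points $(u,0)+\alpha c$ with $u$ solving $\mathrm{LCP}(B,q)$.

**Proof:** For any $\tau>0$, the problem $\mathrm{LCP}(B,q)$ is equivalent to $u=P_K(u-\tau(Bu+q))$.

(a) Let $T$ be the linear part of $P$. Take $\tau=1$, $B=I-T$ and $q=-P(\alpha c)$. The angle bound follows from Lemma 2.1(a) and (3).

(b) Taking $y=Bx$ gives $\|Bx\|^2\le\sigma^2\|B\|\langle Bx,x\rangle$. For small $\tau>0$ the operator $T=I-\tau B$ is therefore invertible, and $\|x\|^2-\|Tx\|^2\ge\tau\langle Bx,x\rangle$. Hence $\kappa(T)\le\sigma$. By Theorem 2.9, $P=T\oplus0$ is a product of at most $Cn(1+\sigma)$ hyperplane projections. It remains to put $\alpha c=(-\tau T^{-1}q,\,0)$. ∎

In summary, on separable Hilbert spaces:

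1. The finite products of projections are completely described by (2) and the kernel condition.
2. Their least length is of order $\kappa(T)$ when $d=\infty$, and also when $r/d$ is bounded.
3. For $r<\infty$, the least number of hyperplanes is determined up to a factor $C(1+\log r)$. We have not decided whether the first lower bound of Theorem 2.9 is always attained up to a constant.
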